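# The Extension Complexity of Completion Time Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completion time polytope is the convex hull of the completion time vectors of $n$ jobs on one machine. For equal processing times it is the permutahedron, which a sorting network describes with $\mathcal O(n\log n)$ inequalities. For general processing times, the best known description has been Wolsey's quadratic one from the 1980s, and the best known lower bound has been $\Omega(n\log n)$. We close this gap and show how far sorting networks reach. A redundant representation built from sorting and merging networks gives exact formulations of size $\mathcal O(nq\log(2n/q))$ for $q$ distinct processing times, and of size $\mathcal O(n\log^3 n)$ for polynomially bounded integer ones. The first bound is optimal up to its logarithmic factor. In particular, we give explicit processing times for which every extended formulation has more than $n^2/8$ inequalities, so the worst case is $\Theta(n^2)$. The lower bound also applies to reduced-form auctions and to stochastic dominance constraints.

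## 1 Introduction

This paper determines how large a linear program must be in order to describe the schedules of a single machine. There are $n$ jobs with processing times $p_1,\dots,p_n>0$. A schedule runs them in some order $\sigma$ without idle time, and job $j$ finishes at time $C^\sigma_j$. The *completion time polytope* $\mathcal C(p)$ is the convex hull of the $n!$ vectors $C^\sigma$. Its points are the expected completion times of randomized schedules, and weighted completion time is a linear loss on it.

The polytope has exponentially many facets [14], so one would like to write it as a projection of a polyhedron with few facets. The least possible number of facets is its *extension complexity* $\operatorname{xc}(\mathcal C(p))$. Wolsey observed that $\mathcal C(p)$ is the image of a cube with one coordinate for each pair of jobs (see [11]), which gives $\operatorname{xc}(\mathcal C(p))\le n(n-1)$.

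One can do much better when all jobs have the same length. Goemans [9] used a sorting network to obtain size $\mathcal O(n\log n)$. He also proved a matching lower bound of $\log n!$, which holds for every $p$. Kaibel and Pashkovich [11] recast his construction as a sequence of *reflection relations*. Rahmanian, Helmbold and Vishwanathan [15] turned these relations into a redundant representation for online learning. One group of their variables carries the loss, while a swap amount and a slack for each comparator carry the constraints. Their scheduling application keeps the processing times in the loss vector, so their polytope is still the permutahedron.

These constructions rely on the polytope being invariant under exchanging two coordinates, which fails once two jobs have different lengths. To our knowledge, neither $\mathcal O(n^2)$ nor $\Omega(n\log n)$ had been improved for general $p$.

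The usual tools for lower bounds also run into trouble. Every $\mathcal C(p)$ has the face lattice of the permutahedron, so rectangle covering and the other combinatorial bounds [8] cannot exceed $\mathcal O(n\log n)$. Brugger [5] showed that the hyperplane separation bound is trivial on the standard slack matrix of $\mathcal C(p)$, and left open the possibility that rescaling the matrix would help.

**Contributions:** We prove the following.

1. <u>Near-linear formulations for unequal jobs.</u> We extend the representation by swap amounts and slacks to polytopes that need not have any coordinate symmetry. Each job may be represented several times, and the fixed starting point of a sorting network is replaced by a variable one supplied by merging networks. The size is $\mathcal O(nq\log(2n/q))$ for $q$ distinct real processing times and $\mathcal O(nB^2\log n)$ for $B$-bit integers.

2. <u>A tight quadratic lower bound.</u> For every $1\le k<n$ we give an instance with $k+1$ distinct processing times and extension complexity greater than $k(n-k)/2$. Wolsey's formulation is therefore within a factor of $8$ of optimal in the worst case. These processing times have exponentially many bits. With $\mathcal O(n\log n)$ bits each, we obtain $\Omega(n^2/\log n)$.

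3. <u>Optimality of two other standard formulations.</u> The same argument matches the quadratic formulation of reduced-form auctions [2], already for two bidders, and the formulations of second-order stochastic dominance in [6, 13].

**Paper Outline:** Section 2 reviews slack matrices, the polytope and reflection relations. Section 3 presents the new formulation. Section 4 gives the lower bounds, and Section 5 applies them outside scheduling. Section 6 compares the bounds and lists what remains open. The appendices contain a table of notations and the proofs.

## 2 Background

Throughout, $n\ge2$, logarithms are binary, $[m]=\{1,\dots,m\}$, and $p(S)=\sum_{j\in S}p_j$.

**Extended Formulations:** An extended formulation of a polyhedron $K$ is a system of linear equations and inequalities whose solution set maps affinely onto $K$. Its size is the number of inequalities, and $\operatorname{xc}(K)$ is the minimum size. Passing to a face or to an affine image does not increase $\operatorname{xc}$.

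The nonnegative rank $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. We use the following direction of Yannakakis' theorem [17]. Let $(f_\alpha)$ be finitely many affine functions, each nonnegative on $K$ and zero somewhere on $K$, and let $(v^\beta)$ be finitely many points of $K$. Then

$$\operatorname{xc}(K)\ \ge\ \operatorname{rk}_+\big(f_\alpha(v^\beta)\big)_{\alpha,\beta}.\tag{1}$$

Indeed, by Farkas' lemma each $f_\alpha$ is a nonnegative combination of the slacks of any formulation. No constant term occurs because $f_\alpha$ has a zero.

**Completion Time Polytopes:** For a graph $G$ on the jobs, consider the Minkowski sum of segments

$$Z_G(p)=\sum_{\{i,j\}\in E(G)}p_ip_j\,[\mathbf e_i-\mathbf e_j,\ \mathbf e_j-\mathbf e_i].$$

An order $\sigma$ selects a point $v^\sigma\in Z_G(p)$ by taking the endpoint $\mathbf e_j-\mathbf e_i$ whenever $i$ runs before $j$. Every vertex has this form, since a linear function with distinct coefficients is maximized by ordering the jobs by increasing coefficient.

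For the complete graph we write $Z(p)$. In this case

$$v^\sigma_j=p_j\big(2C^\sigma_j-p_j-p([n])\big),\tag{2}$$

so $Z(p)$ and $\mathcal C(p)$ are affinely isomorphic. Maximizing over each segment separately gives

$$\max_{v\in Z(p)}\ell\cdot v=\sum_{i<j}p_ip_j\,|\ell_i-\ell_j|.\tag{3}$$

For a set $S$ of jobs, let $f_S(v)$ be half the sum of $\sum_{j\in S}v_j$ and the total weight $\sum p_ip_j$ of the edges of $G$ leaving $S$. Then

$$f_S(v^\sigma)=\sum\big\{p_ip_j:\ \{i,j\}\in E(G),\ i\notin S,\ j\in S,\ i\text{ runs before }j\big\}.\tag{4}$$

Thus $f_S$ is nonnegative on $Z_G(p)$, and it vanishes at $v^\sigma$ when $S$ is an initial segment of $\sigma$.

**Reflection Relations:** A comparator $(i,j)$ puts the smaller of the values on wires $i,j$ on wire $i$ and the larger on wire $j$. A network $\mathcal N$ is a sequence of comparators, and $\mathcal N(\ell)$ is its output on input $\ell$. In the parameterization of [15], the reflection relation of the comparator $(i,j)$ takes a vector $u$ to any $u'$ satisfying

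$$u'=u+x(\mathbf e_i-\mathbf e_j),\qquad x+s=u_j-u_i,\qquad x,s\ge0.\tag{5}$$

Let $R_{\mathcal N}(y)$ be the set of vectors reached from $y$ by applying (5) to the comparators of $\mathcal N$, from the last to the first. The condition $v\in R_{\mathcal N}(y)$ is a linear system in $v$, $y$ and the auxiliary variables, with two inequalities per comparator.

There are sorting networks on $m$ wires with $\mathcal O(m\log 2m)$ comparators [1]. A *merging network* is only required to sort the concatenation of two sorted lists. For lengths $m\le m'$, Batcher's odd-even merge [3], [12, §5.3.4] uses $\mathcal O((m+m')\log 2m)$ comparators. Each level of its recursion halves both lists at linear total cost, and a single element can be inserted at linear cost.

## 3 The Method

We recover symmetry by cutting the jobs into pieces of a few different lengths. Fix a decomposition

$$p=\sum_{a=1}^q\lambda_a\mathbf 1_{J_a},\qquad \lambda_a>0,\quad \emptyset\ne J_a\subseteq[n],\tag{6}$$

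and put $n_a=|J_a|$ and $N=\sum_a n_a$. The classes $J_a$ may overlap. For example, $J_a$ can consist of the jobs with a given length, or of the jobs with a one in a given binary position.

Each class gets its own sorting network. Hojny and Roy [10] use the same device for cover inequalities of knapsacks with few distinct weights. Here we must also account for the interaction of two classes, which has $n_an_b$ terms in (3).

Let $c_m=(2i-m-1)_{i\in[m]}$, and for a list $\ell$ of length $m$ let $\gamma(\ell)=\sum_{i<j}|\ell_i-\ell_j|$. Then $\gamma(\ell)=\operatorname{sort}(\ell)\cdot c_m$. The interaction of two lists $\ell,\ell'$ equals $\gamma(\ell,\ell')-\gamma(\ell)-\gamma(\ell')$, where $(\ell,\ell')$ is their concatenation. If both lists are sorted, a merging network computes the first term and the two subtracted terms are linear.

### 3.1 The Sort-Merge Formulation

Let $\mathcal S_a$ be a sorting network whose wires are the jobs of $J_a$. For $a<b$, let $\mathcal M_{ab}$ be a merging network for lengths $n_a$ and $n_b$. The variables $u^{ab}$, $y^a$ and $v^a$ below each have $n_a$ coordinates.

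> **Formulation 1: Sort-Merge**
>
> 1. **Merge.** For all $a<b$: $\ (u^{ab},u^{ba})\in R_{\mathcal M_{ab}}(c_{n_a+n_b})$.
> 2. **Combine.** For all $a$: $\ y^a=\lambda_a^2c_{n_a}+\sum_{b\ne a}\lambda_a\lambda_b\,(u^{ab}-c_{n_a})$.
> 3. **Sort.** For all $a$: $\ v^a\in R_{\mathcal S_a}(y^a)$.
> 4. **Output.** For all $j$: $\ v_j=\sum_{a:\,j\in J_a}v^a_j$.

We analyze the formulation with two properties of reflection relations. The first is noted in [11]. The second moves a loss vector forward through the network and requires no symmetry.

**Lemma 1.** *For every network $\mathcal N$ and all vectors $v,y,\ell$:*

*(i) $v\in R_{\mathcal N}(\mathcal N(v))$.*

*(ii) If $v\in R_{\mathcal N}(y)$, then $\ell\cdot v\le\mathcal N(\ell)\cdot y$.*

By part (ii), a loss vector has been sorted within each class before it reaches the merging networks. This justifies the subtraction in the Combine step.

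**Lemma 2.** *The projection of Formulation 1 onto the variables $v$ is $Z(p)$.*

Both lemmas are proved in Appendix B.

Every wire value is an affine function of the swap amounts. After eliminating the wire values and applying (2), only nonnegative variables $(C,x,s)$ and linear equations remain. This is the augmented form on which the XF-Hedge algorithm of [15] operates.

### 3.2 Size Bounds

The network $\mathcal M_{ab}$ has $\mathcal O(n_a\log2n_b+n_b\log2n_a)$ comparators, and $\mathcal S_a$ has $\mathcal O(n_a\log 2n_a)$. Summing these and using concavity of the logarithm, we obtain the following from Lemma 2.

**Theorem 3.** *For every decomposition (6),*

$$\operatorname{xc}(\mathcal C(p))=\mathcal O\Big(N\sum_{a=1}^q\log 2n_a\Big)=\mathcal O\big(Nq\log(2N/q)\big).$$

Grouping the jobs by length gives $N=n$. Grouping them by binary position gives at most $B$ classes for $B$-bit integers, and $N$ is then the total number of ones.

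**Corollary 4.** *(i) If $p$ has $q$ distinct entries, then $\operatorname{xc}(\mathcal C(p))=\mathcal O(nq\log(2n/q))$.*

*(ii) If each $p_j$ is a $B$-bit integer with at most $b$ ones, then $\operatorname{xc}(\mathcal C(p))=\mathcal O(nbB\log n)$. In particular, integers bounded by a fixed polynomial in $n$ give $\mathcal O(n\log^3n)$.*

Part (i) has the order of Goemans' bound at $q=1$ and of Wolsey's at $q=n$.

## 4 Lower Bounds from Separated Processing Times

Formulation 1 pays at least order $n$ for each additional length. We now show that in the worst case every extended formulation pays this, whether or not it is built from networks.

We restrict which entries of a slack matrix a single rank-one term can approximately attain. This is a quantitative relative of the fooling set method [8]. Using that each term is dominated by the matrix is the idea behind self-scaled bounds [7], and comparing orders of magnitude is the idea behind tropical bounds [16]. The new ingredients are the choice of entries and the forest property in Lemma 7.

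**The Instance:** Let $n=k+t$ with $k,t\ge1$, and let $\Lambda\ge n^6$. There are $t$ *long* jobs $g_1,\dots,g_t$ of length $w_0$, and $k$ *short* jobs $1,\dots,k$ of lengths $w_1,\dots,w_k>0$. We set $w_{k+1}=0$ and always assume

$$w_h\ge\Lambda w_{h+1}\qquad(0\le h\le k).\tag{7}$$

The lengths are *steep* if in addition

$$w_hw_k\ge\Lambda w_{h+1}^2\qquad(1\le h\le k).\tag{8}$$

For example, $w_h=\Lambda^{k-h}$ satisfies (7), and $w_h=\Lambda^{2^{k-h}}$ is steep.

For $X,Y\subseteq[k]$, let $d(X,Y)$ be the least element of $X\triangle Y$, with $d(X,X)=k+1$. The sets *agree below $h$* if $d(X,Y)\ge h$. By (7), $p(X\triangle Y)\le2w_{d(X,Y)}$.

**Tests:** A *test* is a triple $e=(X,h,i)$ with $h\in X\subseteq[k]$ and $i\in[t]$. There are $kt\,2^{k-1}$ tests. The schedule $\sigma_e$ of a test is

$$X\setminus\{h\},\quad g_1,\dots,g_i,\quad h,\quad g_{i+1},\dots,g_t,\quad [k]\setminus X,$$

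where the first and last blocks are in increasing order. For $j\in[t]$ and $Y\subseteq[k]$, define

$$S(j,Y)=Y\cup\{g_1,\dots,g_{j-1}\},\qquad e[j]=\begin{cases}X\setminus\{h\}&j\le i,\\ X&j>i.\end{cases}$$

Then $S(j,e[j])$ is an initial segment of $\sigma_e$ for every $j$.

Consider a nonnegative matrix $M$ with a row for each pair $(j,Y)$ and a column for each test. We call it *graded* if for all tests $e=(X,h,i)$ and all rows $(j,Y)$,

$$M[(i,X),e]\ge w_h\qquad\text{and}\qquad M[(j,Y),e]\le4n\,w_{d(Y,e[j])}.\tag{9}$$

**Lemma 5.** *If $G$ contains every edge between a short job and a long job, then the matrix $M[(j,Y),e]=f_{S(j,Y)}(v^{\sigma_e})/w_0$ is graded.*

**What One Term Can Serve:** Suppose that a graded matrix is a sum of $r\le kt/2$ nonnegative rank-one terms. A term $T$ *serves* the test $e=(X,h,i)$ if $T[(i,X),e]\ge w_h/r$. By (9), every test is served by some term. The vanishing $2\times2$ minors of a term impose four rules on the tests it serves.

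**Lemma 6.** *Let one term serve $(X,h,i)$ and $(X',h',i')$, where $h\le h'$ and $X,X'$ agree below $h$.*

*(a) If $h=h'$, then $i=i'$.*

*(b) If $h<h'$ and $X'$ agrees with $X$ below $h'$, then $h'\in X$ if and only if $i\le i'$.*

*(c) If $h<h'$, $X'$ agrees with $X\setminus\{h\}$ below $h'$, and $i'\le i$, then $h'\notin X$.*

*(d) If the lengths are steep, $h<h'$ and $h\in X'$, then $i'\le i$.*

View the test $(X,h,i)$ as the edge of the $k$-dimensional cube that joins $X$ to $X\setminus\{h\}$, with *direction* $h$ and *label* $i$. By rule (a), a term serves each cube edge with at most one label.

**Lemma 7.** *For steep lengths, the tests served by one term form a forest in the cube. Hence there are at most $2^k-1$ of them.*

Without steepness we lose rule (d), which costs a logarithmic factor.

**Lemma 8.** *Under (7) alone, one term serves at most $3\cdot2^k\log n$ tests.*

Lemmas 5–8 are proved in Appendices C–F. For steep lengths, the assumption $r\le kt/2$ now leads to $r(2^k-1)\ge kt\,2^{k-1}$, a contradiction. In general it leads to $3r\,2^k\log n\ge kt\,2^{k-1}$. This proves the following.

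**Theorem 9.** *Every graded matrix has nonnegative rank at least $kt/(6\log n)$. For steep lengths, its nonnegative rank is greater than $kt/2$.*

Combining Theorem 9 with Lemma 5 and (1) gives our main lower bound.

**Theorem 10.** *Let $1\le k<n$ and $\Lambda\ge n^6$.*

*(i) If $p$ consists of $\Lambda,\Lambda^2,\Lambda^4,\dots,\Lambda^{2^{k-1}}$ and $n-k$ copies of $\Lambda^{2^k}$, then*

$$\operatorname{xc}(\mathcal C(p))>\frac{k(n-k)}2 .$$

*(ii) If $p$ consists of $1,\Lambda,\Lambda^2,\dots,\Lambda^{k-1}$ and $n-k$ copies of $\Lambda^k$, then*

$$\operatorname{xc}(\mathcal C(p))\ge\frac{k(n-k)}{6\log n}.$$

*Both bounds also hold for $Z_G(p)$, for every graph $G$ as in Lemma 5.*

Take $k=\lfloor n/2\rfloor$ in part (i). For even $n$ the bound is $n^2/8$. For odd $n$ it is the integer $(n^2-1)/8$, which is therefore exceeded by at least one. Together with Wolsey's formulation, this determines the order of the worst case.

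**Corollary 11.** *For every $n\ge2$,*

$$\frac{n^2}{8}\ <\ \max_p\ \operatorname{xc}(\mathcal C(p))\ \le\ n(n-1).$$

## 5 Examples Beyond Scheduling

The two results of this section are proved in Appendix G.

**Reduced-Form Auctions:** An item is offered to bidders whose types are drawn independently from finite sets. The *reduced form* of an allocation rule lists, for each bidder and type, the probability of winning given that type. The feasible reduced forms make up a polytope, described by Border's inequalities [4]. Alaei et al. [2] gave an extended formulation of size $\mathcal O(n^2)$, where $n$ is the total number of types. This order is optimal.

**Corollary 12.** *For every $n\ge 2$ there are two independent bidders with $n$ types in total whose polytope of feasible reduced forms has extension complexity greater than $n^2/8$.*

**Stochastic Dominance:** Fix probabilities $\pi_1,\dots,\pi_n$ on $n$ scenarios and a benchmark random variable $\beta$. The payoff vectors that dominate $\beta$ in the second order form the set

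$$\mathcal D=\Big\{\xi\in\mathbb R^n:\ \sum_j\pi_j(\eta-\xi_j)_+\le\mathbb E(\eta-\beta)_+\ \text{ for all }\eta\in\mathbb R\Big\}.$$

When $\beta$ has $t+1$ outcomes, $\mathcal D$ has formulations of size $\mathcal O(nt)$ [6, 13]. This order is optimal for $t\le n/2$.

**Corollary 13.** *For all $1\le t<n$ there are probabilities $\pi$ and a benchmark with $t+1$ outcomes such that $\operatorname{xc}(\mathcal D)>t(n-t)/2$.*

## 6 Conclusion and Future Work

Table 1 collects the worst-case bounds. In every row, the previous bounds known to us were $\Omega(n\log n)$ and $\mathcal O(n^2)$.

| Processing times | Lower bound | Upper bound |
|---|---|---|
| At most $q$ distinct values | $\Omega(nq+n\log n)$ | $\mathcal O(nq\log(2n/q))$ |
| Polynomially bounded integers | $\Omega(n\log n)$ [9] | $\mathcal O(n\log^3n)$ |
| Powers of two between $1$ and $2^B$, $1\le B\le n$ | $\Omega(nB/\log^2n)$ | $\mathcal O(nB\log n)$ |
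| Integers with $\mathcal O(n\log n)$ bits | $\Omega(n^2/\log n)$ | $n(n-1)$ (Wolsey) |
| Arbitrary | $>n^2/8$ | $n(n-1)$ (Wolsey) |

*Table 1: Worst-case extension complexity of $\mathcal C(p)$.*

The first row uses Theorem 10(i) with $k=\min\{q-1,\lfloor n/2\rfloor\}$. The third uses Theorem 10(ii) with $\Lambda=2^{\lceil6\log n\rceil}$ and $k=\lfloor B/\log\Lambda\rfloor$. When these choices give $k=0$, Goemans' lower bound suffices.

Reflection relations thus give near-linear descriptions well beyond equal processing times, but no linear formulation can do so for all processing times. For online scheduling, an XF-Hedge representation of $\mathcal C(p)$ needs only near-linearly many weights for polynomially bounded integers, and needs quadratically many in the worst case. We leave two directions open.

**The Cost of Precision.** Our hard instances use a wide range of lengths. Is the extension complexity near-linear for arbitrary real processing times in $[1,2]$? Relatedly, can the factor $B^2$ for general $B$-bit integers be lowered to $B$?

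**The Remaining Logarithms.** Is the worst case for $q$ distinct values $\Theta(nq+n\log n)$? Does an $\Omega(n^2)$ bound hold for processing times with polynomially many bits?

## Appendix A. Table of Notations

| Symbol | Description |
|---|---|
| $\mathcal C(p)$, $Z(p)$ | The completion time polytope and its affine copy (2) |
| $v^\sigma$, $f_S$ | The point of an order and the slack function of a job set |
| $R_{\mathcal N}$ | The reflection relations of a network, applied in reverse |
| $J_a,\lambda_a,n_a,N$ | The classes in (6), their lengths, their sizes and their total size |
| $c_m$, $\gamma$ | The vector $(2i-m-1)_{i\in[m]}$ and the sum of pairwise distances |
| $k$, $t$ | The numbers of short and long jobs |
| $w_0$, $w_h$ | The length of a long job and of short job $h$ |
| $d(X,Y)$ | The first index at which $X$ and $Y$ differ |
| $e=(X,h,i)$ | A test, with direction $h$ and label $i$ |
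| $e[j]$ | The short jobs that run before $g_j$ in $\sigma_e$ |
| $r$ | The number of rank-one terms |

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** First let $\mathcal N$ be a single comparator $(i,j)$.

For (i), put $y=\mathcal N(v)$, so that $y_j-y_i\ge0$. In (5), take $x=0$ if $v_i\le v_j$, and $s=0$ otherwise. In both cases $y$ is sent to $v$.

For (ii), we have $\ell\cdot v=\ell\cdot y+x(\ell_i-\ell_j)$. If $\ell_i\le\ell_j$, this is at most $\ell\cdot y=\mathcal N(\ell)\cdot y$. Otherwise

$$\mathcal N(\ell)\cdot y=\ell\cdot y+(y_j-y_i)(\ell_i-\ell_j)=\ell\cdot v+s(\ell_i-\ell_j)\ge\ell\cdot v.$$

Now let $\mathcal N$ consist of a comparator $\mathcal N_1$ followed by a network $\mathcal N'$. Then $v\in R_{\mathcal N}(y)$ means that $v\in R_{\mathcal N_1}(u)$ and $u\in R_{\mathcal N'}(y)$ for some $u$. Part (i) follows by induction with $u=\mathcal N_1(v)$. Part (ii) follows by induction from $\ell\cdot v\le\mathcal N_1(\ell)\cdot u\le\mathcal N'(\mathcal N_1(\ell))\cdot y$. $\square$

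**Proof of Lemma 2.** The projection and $Z(p)$ are closed and convex, so it suffices to show that each $\ell\in\mathbb R^n$ has the same maximum on both. Let $\ell^a$ be the list $(\ell_j)_{j\in J_a}$ in nondecreasing order. By (3) and (6), the maximum on $Z(p)$ is

$$\begin{aligned}\Gamma&=\frac12\sum_{a,b}\lambda_a\lambda_b\sum_{i\in J_a,\,j\in J_b}|\ell_i-\ell_j|\\&=\sum_a\lambda_a^2\gamma(\ell^a)+\sum_{a<b}\lambda_a\lambda_b\big(\gamma(\ell^a,\ell^b)-\gamma(\ell^a)-\gamma(\ell^b)\big).\end{aligned}$$

Take any solution of Formulation 1. Lemma 1(ii) gives

$$\sum_{j\in J_a}\ell_jv^a_j\le\ell^a\cdot y^a\qquad\text{and}\qquad\ell^a\cdot u^{ab}+\ell^b\cdot u^{ba}\le\gamma(\ell^a,\ell^b).\tag{10}$$

The second inequality uses that $\mathcal M_{ab}$ sorts $(\ell^a,\ell^b)$. Since $\ell^a\cdot c_{n_a}=\gamma(\ell^a)$,

$$\begin{aligned}\ell\cdot v&\le\sum_a\ell^a\cdot y^a\\&=\sum_a\lambda_a^2\gamma(\ell^a)+\sum_{a<b}\lambda_a\lambda_b\big(\ell^a\cdot u^{ab}+\ell^b\cdot u^{ba}-\gamma(\ell^a)-\gamma(\ell^b)\big)\le\Gamma.\end{aligned}$$

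It remains to find a solution with equality throughout (10).

For $a<b$, merge $\ell^a$ and $\ell^b$ into one sorted list, preserving the order within each. If the $i$th entry of $\ell^a$ lands in position $\rho_i$, set $u^{ab}_i=2\rho_i-n_a-n_b-1$. Define $u^{ba}$ in the same way from the positions of $\ell^b$. Both vectors are increasing, and their concatenation is a permutation of $c_{n_a+n_b}$. Hence $\mathcal M_{ab}(u^{ab},u^{ba})=c_{n_a+n_b}$, and the Merge constraint holds by Lemma 1(i). The second inequality in (10) is an equality by construction.

The $i$th entry of $u^{ab}-c_{n_a}$ is $2(\rho_i-i)-n_b$, which is nondecreasing in $i$. Likewise $u^{ba}-c_{n_b}$ is nondecreasing. Therefore every $y^a$ defined by the Combine step is nondecreasing.

Order $J_a$ by nondecreasing $\ell_j$, and let $v^a$ give the value $y^a_i$ to the $i$th job in this order. Then $\mathcal S_a(v^a)=y^a$, so the Sort constraint holds by Lemma 1(i). The first inequality in (10) is also an equality. $\square$

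## Appendix C. Proof of Lemma 5

Let $e=(X,h,i)$. For $S=S(i,X)$, the only pair counted in (4) is $g_i\notin S$ running before $h\in S$. Hence $f_S(v^{\sigma_e})=w_0w_h$.

Now let $S=S(j,Y)$, and let $I=S(j,e[j])$, an initial segment of $\sigma_e$. Consider a pair counted in (4), with $a\notin S$ running before $b\in S$. If $b\in I$, then $a\in I\setminus S$. Otherwise $b\in S\setminus I$. So every counted pair meets $S\triangle I=Y\triangle e[j]$, and

$$f_S(v^{\sigma_e})\le p(Y\triangle e[j])\cdot nw_0\le2nw_0\,w_{d(Y,e[j])}.$$

Dividing by $w_0$ gives (9). $\square$

## Appendix D. Proof of Lemma 6

Let $T$ serve $e=(X,h,i)$ and $e'=(X',h',i')$, and put

$$\delta=d(X,e'[i]),\qquad\delta'=d(X',e[i']).$$

Since $T$ has rank one and $0\le T\le M$,

$$\begin{aligned}\frac{w_hw_{h'}}{r^2}&\le T[(i,X),e]\;T[(i',X'),e']\\&=T[(i,X),e']\;T[(i',X'),e]\ \le\ 16n^2\,w_\delta w_{\delta'}.\end{aligned}$$

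As $r\le kt/2\le n^2/8$, we have $16n^2r^2\le n^6/4<\Lambda$. Thus

$$w_hw_{h'}<\Lambda\,w_\delta w_{\delta'}.\tag{11}$$

The sets $X$, $X'$, $e[i']$ and $e'[i]$ all agree below $h$, so $\delta,\delta'\ge h$. If one of $\delta,\delta'$ exceeded $h'$, then (7) would give $\Lambda w_\delta w_{\delta'}\le\Lambda w_hw_{h'+1}\le w_hw_{h'}$, contradicting (11). Hence

$$h\le\delta\le h'\qquad\text{and}\qquad h\le\delta'\le h'.\tag{12}$$

**(a)** The hypotheses are symmetric when $h=h'$, so suppose $i<i'$. Then $e[i']=X$. The sets $X$ and $X'$ agree below $h$ and both contain $h$. So $\delta'>h=h'$, contradicting (12).

**(b)** Here $X$ and $e'[i]$ agree below $h'$, so $\delta=h'$ by (12). Therefore $h'\in X$ exactly when $h'\notin e'[i]$, that is, exactly when $i\le i'$.

**(c)** Here $e[i']=X\setminus\{h\}$, which agrees with $X'$ below $h'$. So $\delta'=h'$ by (12). Since $h'\in X'$ and $h'\ne h$, we get $h'\notin X$.

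**(d)** Both $X$ and $e'[i]$ contain $h$, so $\delta>h$. If $i'>i$, then $e[i']=X$ and $X'$ also both contain $h$, so $\delta'>h$. Steepness would then give

$$\Lambda w_\delta w_{\delta'}\le\Lambda w_{h+1}^2\le w_hw_k\le w_hw_{h'},$$

contradicting (11). $\square$

## Appendix E. Proof of Lemma 7

Let $H$ be the labelled subgraph of the cube formed by the tests that one term serves. Rules (a)–(d) refer to Lemma 6.

An *$h$-ear* is a simple path $Q$ in $H$ with at least one edge, such that all edges of $Q$ have direction greater than $h$ and each end of $Q$ is incident with an edge of $H$ of direction $h$.

All vertices of an $h$-ear agree below $h+1$. We call the ear *upper* if they contain $h$, and *lower* otherwise. By rule (a), the two attached edges of direction $h$ have the same label, which we call the label of the ear. The ear is *capped* if no edge of $Q$ has a larger label than the ear. By rule (d), applied to an attached edge and an edge of $Q$, **every upper ear is capped**.

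Suppose $H$ contains a cycle, and let $h$ be the least direction on it. The cycle has at least two edges of direction $h$, and no two of these share a vertex. Deleting them leaves $h$-ears that are alternately upper and lower. In particular, a capped ear exists.

Choose a capped $h$-ear $Q$ with $h$ as large as possible, and let $i$ be its label. Let $h'>h$ be the least direction on $Q$, and let $i'$ be the label of the first edge of that direction along $Q$. Then $i'\le i$, and all vertices of $Q$ agree below $h'$. Compare this edge with each of the two attached edges of direction $h$.

- If $Q$ is upper, rule (b) shows that both ends of $Q$ contain $h'$ when $i'=i$, and that neither does when $i'<i$.
- If $Q$ is lower, rule (c) shows that neither end contains $h'$.

In every case the two ends agree at $h'$. So $Q$ has a positive even number of edges of direction $h'$.

Let $Q'$ be the part of $Q$ between the first two of them. It has at least one edge, because distinct cube edges of the same direction are disjoint. Thus $Q'$ is an $h'$-ear with label $i'$. Its vertices contain $h'$ exactly when the ends of $Q$ do not.

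If the ends of $Q$ do not contain $h'$, then $Q'$ is upper and hence capped. If they do, then $i'=i$, and $Q'$ is capped because its edges belong to $Q$. Either way, this contradicts the maximality of $h$. Therefore $H$ is a forest on $2^k$ vertices. $\square$

## Appendix F. Proof of Lemma 8

Fix a term, and let $\deg(X)$ be the number of tests it serves whose first component is $X$. By Lemma 6(a), these tests have distinct directions, so $\deg(X)\le k$.

Call an index $h'$ *active for $X$* if the term serves some $(X',h',i')$ with $X'$ agreeing with $X$ below $h'$. By Lemma 6(a), the label $i'$ is then unique. Whether $h'$ is active, and its label if it is, depend only on $X\cap[h'-1]$. Say that $X$ *obeys $i$* at an active index $h'$ with label $i'$ if

$$h'\in X\iff i\le i'.$$

Let $L=\lceil\log(k^2t)\rceil$. Suppose $\deg(X)>L$, and let $(X,h,i)$ be its served test of least direction. Its other served tests provide at least $L$ active indices greater than $h$. By Lemma 6(b), $X$ obeys $i$ at every active index greater than $h$.

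Now fix $h$ and $i$, and reveal a uniformly random set $X$ one index at a time. At each active index, the conditional probability of obeying $i$ is $1/2$. So the probability of meeting at least $L$ active indices beyond $h$ and obeying $i$ at the first $L$ of them is at most $2^{-L}$.

A union bound over $h$ and $i$ gives $\Pr[\deg(X)>L]\le kt\,2^{-L}\le1/k$. Using $k^2t\le4n^3/27$,

$$\mathbb E\deg(X)\le L+1\le\log(4k^2t)\le3\log n.$$

The number of served tests is $2^k\,\mathbb E\deg(X)$. $\square$

## Appendix G. Proofs of Corollaries 12 and 13

Both proofs use the steep instance of Theorem 10(i).

**Proof of Corollary 12.** Take $k=\lfloor n/2\rfloor$. The types of the first bidder are the short jobs, and those of the second are the long jobs. For each bidder, type $j$ has probability $\pi_j$ proportional to $p_j$.

Scale coordinate $j$ of the reduced form by $\pi_j$. The scaled coordinates sum to the probability that the item is allocated, so the rules that always allocate it give a face. Such a rule divides the item arbitrarily between the two bidders at each pair of types $(a,b)$. The face is therefore

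$$\sum_{a\text{ short},\ b\text{ long}}\pi_a\pi_b\,[\mathbf e_a,\mathbf e_b].$$

The ratio $\pi_a\pi_b/(p_ap_b)$ is the same for all such pairs. So the face is a translated positive multiple of $Z_G(p)$, where $G$ is the complete bipartite graph between short and long jobs. Apply Theorem 10(i) as in Corollary 11. $\square$

**Proof of Corollary 13.** Take $k=n-t$. Let $W$ be the total processing time, and set $\pi_j=p_j/W$. On $[0,W]$ define

$$\varphi(u)=\big|\{i\in[t]:u>(i-\tfrac12)w_0\}\big|,\qquad\Phi(u)=\int_0^u\varphi.$$

The benchmark is $\beta=\varphi(U)$ with $U$ uniform on $[0,W]$. It has the $t+1$ outcomes $0,\dots,t$.

For a set $S$ of jobs, let $F_S(\xi)=\sum_{j\in S}p_j\xi_j-\Phi(p(S))$. If $\xi\in\mathcal D$ and $\eta=\varphi(p(S))$, then, since $\varphi$ is nondecreasing,

$$\sum_{j\in S}p_j(\eta-\xi_j)\le\sum_jp_j(\eta-\xi_j)_+\le\int_0^W(\eta-\varphi)_+=\eta\,p(S)-\Phi(p(S)).$$

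Hence $F_S\ge0$ on $\mathcal D$.

For an order $\sigma$, let $\xi^\sigma_j\in[0,t]$ be the average of $\varphi$ over the interval in which job $j$ runs. Jensen's inequality gives $\xi^\sigma\in\mathcal D$. Also $F_I(\xi^\sigma)=0$ for every initial segment $I$ of $\sigma$, so each $F_S$ has a zero on $\mathcal D$.

We check that the matrix with entries $F_{S(j,Y)}(\xi^{\sigma_e})$ is graded. Compare $S(j,Y)$ with the initial segment $S(j,e[j])$. Since $\Phi$ is $t$-Lipschitz and the coordinates of $\xi^{\sigma_e}$ lie in $[0,t]$,

$$F_{S(j,Y)}(\xi^{\sigma_e})\le2t\,p(Y\triangle e[j])\le4n\,w_{d(Y,e[j])}.$$

For $e=(X,h,i)$, the set $S=S(i,X)$ is the initial segment $I=S(i,X\setminus\{h\})$ together with $h$. The short jobs have total length at most $2w_1<w_0/2$. Thus $\varphi=i-1$ on $[p(I),p(S)]$, while $\varphi=i$ throughout the interval in which $h$ runs. This gives

$$F_S(\xi^{\sigma_e})=iw_h-(i-1)w_h=w_h.$$

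So (9) holds, and Theorem 9 together with (1) yields $\operatorname{xc}(\mathcal D)>kt/2$. $\square$
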